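# Generalization from Symmetry Alone: Worst-Case Learning Curves via Description Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary relation $R$ on $n$ elements has description length $b(R)=\log_2(n!/|\mathrm{Aut}\,R|)$, which has been proposed as the amount of data needed to learn it. We ask what accuracy a bound $b(R)\le b$ guarantees after $m$ uniformly random entries are seen. We answer up to an additive $o(1)$ whenever $m/n\to\infty$, for learners with unlimited computation. A learner that knows $R$ up to relabeling has worst-case error $\frac12\min\{1,b/m\}$. A learner that knows nothing follows an explicit curve, which agrees with this one until $m=\frac14n\log_2n$. If $b=\beta n\log_2n$ with fixed $0<\beta<1/4$, the curves then separate. The second stalls at $\beta-\beta^2/2$, and falls below $\beta^2/2$ only when a constant fraction of all entries has been seen. For relations of higher arity, the height of the plateau is given by the fractional Erdős matching problem.

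## I. Introduction

Symmetry is one reason why generalization is possible. If many entities in a knowledge graph are interchangeable, then a fact about one of them is also a fact about the others. A learner can clearly exploit this when it is told the structure in advance. It is less clear how much symmetry is worth to a learner that must discover it.

Baek, Liu and Tegmark [1] measure symmetry by the description length $b$, the number of bits that identify a graph among its relabelings. Their effective theory approximates the fraction of entries still undetermined after $m$ samples by $(1-1/b)^m\approx e^{-m/b}$. Their networks lag behind this curve, and they attribute part of the lag to an *inductive gap*, the data spent on discovering what kind of graph is present. No function of $b$ can describe every relation: a directed path has maximal description length, yet predicting "no edge" is almost always right. We therefore ask: **what accuracy does description length guarantee, with and without inductive bias?**

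Haussler, Kearns and Schapire [2] bound prediction error by information gain, which gives error at most $b/2m$ for any *known* family of $2^b$ targets. Gao, Lu, Ma and Zhou [3] find the minimax rate $(k^2+n\log k)/m$ for completing noisy $k$-block matrices. Learners that know a graph up to isomorphism appear in work on link prediction [4] and on infinite graphs [5]. These results leave our question open because (a) a bound on $b$ fixes neither the isomorphism class nor a usefully small number of blocks, and (b) rates up to constant factors do not determine a learning curve.

In this paper, we determine both worst-case curves asymptotically for $m\gg n$. With a perfect inductive bias, the error is a power law in $m$. Without one, there is an additional term and several phases, shown in Table I. The proof shows that a symmetric relation is nearly a lookup table on clusters of elements. The hardest relations then spend their description length making a few clusters so rare that the table entries between them cannot be learned.

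**Table I.** Worst-case error without inductive bias, up to $o(1)$, for $b=\beta n\log_2 n$ and fixed $0<\beta<1/4$. Theorem 2 gives the full formula.

| Training samples | Error |
|---|---|
| $n\ll m\le b$ | $1/2$ |
| $b\le m\le\frac14n\log_2n$ | $b/2m$ |
| $m=cn\log_2n$, fixed $c>1/4$ | strictly above $b/2m$ |
| $n\log_2n\ll m=n^{1+o(1)}$ | $\beta-\beta^2/2$ |
| $m=n^\theta$, fixed $6/5\le\theta<2$ | $2\beta^2/\theta^2$ |
| $m=\rho n^2$, fixed $\rho>0$ | $\frac12\beta^2e^{-\rho}$ |

Section II defines the two curves, and Sections III and IV compute them. Section V derives the critical amount of data and treats higher arity. Section VI concludes.

## II. Problem Formulation

Logarithms are base 2. A relation is a map $R:V^2\to\{0,1\}$ with $|V|=n$. Its automorphisms are the permutations $\pi$ with $R(\pi u,\pi v)=R(u,v)$ for all $u,v$, and

$$b(R)=\log\frac{n!}{|\mathrm{Aut}\,R|}\le n\log n .$$

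**Data:** The pairs $\xi_1,\xi_2,\dots$ are independent and uniform in $V^2$, with labels $Y_i=R(\xi_i)$. A possibly randomized learner $A$ sees the first $m$ labeled pairs and $\xi_{m+1}$, and guesses $Y_{m+1}$. Its probability of being wrong is $\mathrm{err}(A,R)$. As in [1], accuracy is thus measured over all pairs.

**Learners:** The *informed* learner knows the isomorphism class of $R$, which is the strongest inductive bias that does not refer to the names of elements. The *uninformed* learner does not. Their worst-case errors are

$$\mathcal E^*(b,m)=\max_{b(R)\le b}\ \min_A\ \max_{R'\cong R}\mathrm{err}(A,R'),\qquad
\mathcal E(b,m)=\min_A\ \max_{b(R)\le b}\mathrm{err}(A,R).$$

Clearly $\mathcal E^*\le\mathcal E\le\frac12$. Both are nondecreasing in $b$ and nonincreasing in $m$. By the inductive gap we mean the separation between these two worst-case curves.

**Regime:** Unless stated otherwise, $n\to\infty$, $m/n\to\infty$, and $b=b_n\in[0,n\log n]$ is arbitrary. We write

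$$\beta=\frac{b}{n\log n},\qquad \theta=\min\Big\{2,\frac{\log m}{\log n}\Big\},\qquad \lambda=\frac{n\log n}{m},$$

so that $b/m=\lambda\beta$.

## III. Generalization with a Perfect Inductive Bias

We first relate error to entropy, and then build the hard relations used in both lower bounds. For a prior on $R$, let $H_m=H(Y_1,\dots,Y_m\mid\xi_1,\dots,\xi_m)$, and let $\epsilon_m$ be the least average error after $m$ samples. Let $h$ denote binary entropy. Part (a) below is the argument of [2].

**(Lemma 1)** (a) We have $\epsilon_m\le H_m/2m$. (b) Suppose $R$ always vanishes outside a fixed set $\Omega$ of $\omega n^2$ pairs. Then for $m'>m$,

$$\epsilon_m\ge\frac\omega2-\sqrt{\frac{\omega m'-H_{m'}}{m'-m}} .$$

*Proof:* Let $t_i$ be the posterior probability that $Y_{i+1}=1$, given $\xi_{i+1}$ and the first $i$ labeled pairs. Then $h_i=\mathbb E\,h(t_i)=H_{i+1}-H_i$ is nonincreasing, since the samples are exchangeable and conditioning reduces entropy. Hence

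$$\epsilon_m=\mathbb E\min(t_m,1-t_m)\le h_m/2\le H_m/2m.$$

In (b), every $h_i$ is at most $\omega$, so $\omega m'-H_{m'}\ge(m'-m)(\omega-h_m)$. Pinsker's inequality gives $|t-\frac12|\le\sqrt{1-h(t)}$. By Jensen's inequality,

$$\tfrac\omega2-\epsilon_m=\mathbb E\big[\mathbf 1_{\xi_{m+1}\in\Omega}\,|t_m-\tfrac12|\big]\le\sqrt{\omega-h_m}.\qquad\square$$

**Hard Relations:** Split $V$ into $K$ *districts* whose sizes differ by at most one, where $K\to\infty$ and $K=O(\log^2n)$. Each element $u$ of district $i$ draws an independent uniform *code* $\sigma(u)\in\mathbb F_2^{d_i}$. A *block* is the product of an ordered pair of districts. Each block $B$ has one of three types.

- On a *blank* block, $R=0$.
- On a *table* block, $R(u,v)=W_B(\sigma(u),\sigma(v))$, where $W_B$ is a table of independent fair bits.
- An *owned* block is assigned to one of its two districts. The owner of a pair is its endpoint in that district, or its first endpoint if both lie there. The label is the inner product $\langle a_B,\sigma(\text{owner})\rangle$ over $\mathbb F_2$, for a vector $a_B$ attached to the block.

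Let $\omega$ be the fraction of pairs in nonblank blocks, and let district $i$ own $L_i$ blocks.

**(Lemma 2)** Every such relation has $b(R)\le n\log K+D$, where $D$ is the total length of all $n$ codes. Suppose also that:

1. If any block is owned, then $m/n=O(\sqrt K)$ and $L_i\,m/(nK)\le(1+o(1))d_i$ uniformly in $i$.
2. For some fixed $\delta>0$, every table block $(i,j)$ has $\min(2^{d_i},n)\min(2^{d_j},n)\ge mn^\delta$.

Then the vectors $a_B$ can be chosen so that $H_m\ge(\omega-o(1))m$.

*Proof:* Permuting elements that share a district and a code is an automorphism. So $b(R)$ is at most the logarithm of the corresponding multinomial coefficient. This is at most $n$ times the empirical entropy of the pair (district, code), which is at most $n\log K+D$.

Draw the $a_B$ independently and uniformly. The labels in owned blocks are determined by $(\xi,a,\sigma)$, so

$$H(Y\mid\xi,a)\ge H(Y_{\rm owned}\mid\xi,a)+H(Y_{\rm table}\mid\xi,a,\sigma).\tag{1}$$

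The first term is the sum over $u$ of the expected rank of the vectors $a_B$ attached to the samples that $u$ owns. For $u$ in district $i$, the number $N_u$ of these samples is binomial with mean $\mu_u\le(1+o(1))d_i$. The expected number of pairs of them in a common block is $O(m^2K/(nK)^2)=O(1)$. Also, $t$ independent uniform vectors in $\mathbb F_2^d$ have expected rank at least $\min(t,d)-\sum_{j<d}2^{j-d}\ge\min(t,d)-1$. Thus $u$ contributes at least

$$\mathbb E\min(N_u,d_i)-O(1)\ge(1-o(1))\mu_u-\sqrt{\mu_u}-O(1).$$

Since $\sum_u\sqrt{\mu_u}\le\sqrt{mn}=o(m)$, the first term is at least the expected number of owned samples minus $o(m)$.

The second term is the expected number of distinct table entries read. Let $c(u)$ count the elements with the same district and code as $u$, so that $\mathbb E\,c(u)\le2n/\min(2^{d_i},n)$. Given a table sample $(u,v)$, each other sample reads the same entry with probability $c(u)c(v)/n^2$. Markov's inequality, applied to each factor, bounds this by $n^{-\delta/3}/m$ with probability $1-O(n^{-\delta/3})$. So in expectation only $o(m)$ table samples share their entry.

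The right side of (1) is therefore at least $(\omega-o(1))m$. Some fixed $a$ does as well as the average. $\square$

**(Theorem 1)** If $m/n\to\infty$ and $0\le b\le n\log n$, then

$$\mathcal E^*(b,m)=\tfrac12\min\{1,b/m\}+o(1).$$

*Proof:* Every prior on an isomorphism class of size at most $2^b$ has $H_m\le\min(m,b)$. Lemma 1(a) and the minimax theorem for finite games give the upper bound.

For the lower bound, monotonicity lets us assume $b\le m$. Passing to a subsequence, we may assume $b/m\to\ell>0$, so $m=O(n\log n)$. Fix a small $\gamma>0$ and set

$$m'=\lceil(1+\gamma)m\rceil,\qquad K=\lceil(m/n)^2\rceil,\qquad d_i=d=\lfloor(1-\gamma)b/n\rfloor .$$

Let each district own $\lfloor dnK/m'\rfloor\le K$ blocks in its row, and leave the rest blank. Lemma 2, applied with $m'$, gives $b(R)\le b$ for large $n$ and $H_{m'}\ge(\omega-o(1))m'$. Here $\omega\to\ell(1-\gamma)/(1+\gamma)$.

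The histogram of (district, code) determines the isomorphism class. It takes at most $(n+1)^{K2^d}=2^{o(n)}$ values, because $2^d\le n^{1-\gamma}$. Conditioning on a suitable value therefore lowers $H_{m'}$ by only $o(n)$. Lemma 1(b) gives $\mathcal E^*\ge\omega/2-o(1)$. Finally let $\gamma\to0$. $\square$

## IV. Generalization without Inductive Bias

The uninformed learner needs a short description of $R$ that does not presuppose its isomorphism class. We obtain one by clustering, using Babai's method of random distinguishing sets [6]. A *cell* is the product of two clusters.

**(Lemma 3)** For every $R$, there is a partition of $V$ into clusters $C$ with

$$\log\frac{n!}{\prod_C|C|!}\le b(R)+O(\sqrt n\log^2n),$$

and a relation $\tilde R$, constant on cells, that differs from $R$ on at most a fraction $2/\sqrt n$ of pairs.

*Proof:* Say that $w$ *separates* $u$ and $u'$ if $R(u,w)\ne R(u',w)$ or $R(w,u)\ne R(w,u')$. Draw $t=\lceil2\sqrt n\ln n\rceil$ random elements. If a pair has more than $\sqrt n$ separators, we miss them all with probability at most $n^{-2}$. So some set $T$ of at most $t$ elements separates every such pair. Put two elements in the same cluster if no element of $T$ separates them.

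The automorphisms fixing $T$ pointwise preserve each cluster and form a subgroup of index at most $n^t$. Hence $|\mathrm{Aut}\,R|\le n^t\prod_C|C|!$, which is the first claim.

Draw $(u,v)$ uniformly, and resample $u$ and then $v$ uniformly within their clusters. Each step changes $R$ with probability at most $1/\sqrt n$. In a cell with a fraction $s$ of ones, the initial and final values differ with probability $2s(1-s)\ge\min(s,1-s)$. So we may take $\tilde R$ to be the majority value on each cell. $\square$

Define the *rate* of an element $u$ in cluster $C$ as $r(u)=\log(n/|C|)/\log n\in[0,1]$. Since $n^n\le e^nn!$ and $|C|^{|C|}\ge|C|!$, Lemma 3 gives

$$\log n\sum_ur(u)\le b(R)+O(n).\tag{2}$$

Thus the mean rate is at most about $\beta$. The cell of $(u,v)$ has probability $n^{-r(u)-r(v)}$, so it is rarely sampled when $r(u)+r(v)>\theta$.

**The Inductive Term:** For $\beta\in[0,1]$, $\theta\in[1,2]$ and $\lambda\ge0$, let $\Gamma(\beta,\theta,\lambda)$ be the maximum of $p^2+2pq$ over $(p,q,x,y)$ satisfying

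$$p,q\ge0,\quad x+y=\theta,\quad y\le x\le1,\quad px+qy\le\beta,\quad p+q\le(1-\lambda x/2)_+ .\tag{3}$$

To read this, give a fraction $p$ of the elements rate $x$ and a fraction $q$ rate $y$. A fraction $p^2+2pq$ of the pairs then lie in rare cells. The last constraint leaves enough other pairs for the codes of these elements to cause errors as well. Appendix A shows that $\Gamma$ is Lipschitz, and that it is positive exactly when $\beta>0$ and $\lambda\theta<4$.

The following inequality, proved in Appendix B, will show that no other distribution of rates is worse.

**(Lemma 4)** Let $X,X'$ be i.i.d., finitely supported in $[0,1]$, with mean at most $\beta$. Then some set $F$ of values satisfies

$$\lambda\,\mathbb E[X\mathbf 1_{X\in F}]+1-\mathbb P(X,X'\in F,\ X+X'<\theta)\le\lambda\beta+\Gamma(\beta,\theta,\lambda).\tag{4}$$

**(Theorem 2)** If $m/n\to\infty$ and $0\le b\le n\log n$, then

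$$\boxed{\ \mathcal E(b,m)=\tfrac12\,e^{-m/n^2}\min\Big\{1,\ \frac bm+\Gamma(\beta,\theta,\lambda)\Big\}+o(1).\ }\tag{5}$$

Moreover, a single learner that is not told $b$ has error at most (5), evaluated at $b=b(R)$, on every $R$.

*Proof of the upper bound:* Suppose first that $m\le m_0=\lfloor n^2/\log n\rfloor$, so $e^{-m/n^2}\to1$. Define $\theta'$ by $n^{\theta'}=m/\log(m/n)$. For large $n$ we have $\theta'\in[1,2]$ and $\theta'=\theta-o(1)$. Call a cell *common* if its two rates sum to less than $\theta'$. There are at most $n^{\theta'}=o(m)$ common cells.

For each $R$, fix a clustering from Lemma 3 and a set $F$ of rates, chosen below. Let $U$ be the set of elements with rate in $F$. We transmit the labels $\tilde Y_i=\tilde R(\xi_i)$ to a receiver who knows the $\xi_i$, by sending:

1. The set $U$ and the list of its cluster sizes, in $2n$ bits.
2. The assignment of $U$ to clusters, in $\lceil\log(|U|!/\prod_{C\subseteq U}|C|!)\rceil\le1+\log n\sum_{u\in U}r(u)$ bits.
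3. The values of $\tilde R$ on the common cells inside $U^2$, in $o(m)$ bits.
4. One bit for each sample outside those cells.

The receiver can compute the length of each part from the earlier parts, so this is a prefix code. Let $X$ be the rate of a uniform element. The expected length divided by $m$ is at most the left side of (4) at $\theta'$, plus $o(1)$.

Take $F$ from Lemma 4, or take $F=\emptyset$ if that is shorter. By (2), the continuity of $\Gamma$, and $n=o(m)$, the expected length is at most $2m\psi(R)+o(m)$ uniformly in $R$, where

$$\psi(R)=\tfrac12\min\Big\{1,\ \frac{b(R)}m+\Gamma\Big(\frac{b(R)}{n\log n},\theta,\lambda\Big)\Big\}.$$

The pattern of disagreements between $Y$ and $\tilde Y$ has entropy at most $m\,h(2/\sqrt n)=o(m)$. Hence *every* prior satisfies $H_m\le2m\,\mathbb E\psi(R)+o(m)$, and Lemma 1(a) gives $\epsilon_m\le\mathbb E\psi(R)+o(1)$. Apply the minimax theorem to the finite game with payoff $\mathrm{err}(A,R)-\psi(R)$. It yields one learner with $\mathrm{err}(A,R)\le\psi(R)+o(1)$ for all $R$.

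If $m>m_0$, run this learner on the first $m_0$ samples, but answer from memory if the test pair occurs among the others. This multiplies the error by $(1-n^{-2})^{m-m_0}=e^{-m/n^2}+o(1)$. At both $m_0$ and $m$ we have $\theta\to2$ and $\lambda\to0$, so the two values of $\psi$ differ by $o(1)$.

*Proof of the lower bound:* Pass to a subsequence on which $\beta,\theta,\lambda$ converge, allowing $\lambda\to\infty$. Denote the limits by the same letters. If $\beta=0$ or $\lambda\ge4$, the term $\Gamma$ tends to zero and Theorem 1 suffices.

If $\theta=2$, put independent fair bits on all pairs among $s=\lfloor b/\log n\rfloor$ elements, and zeros elsewhere. Then $b(R)\le\log(n!/(n-s)!)\le b$. Every learner has average error at least $\frac12(s/n)^2(1-n^{-2})^m$. This matches (5), since $\Gamma(\beta,2,0)=\beta^2$.

It remains to treat $\beta>0$, $\lambda<4$ and $\theta<2$. Fix a small $\gamma>0$, and put $m'=\lceil(1+\gamma)m\rceil$ and $K=\lceil\log^2n\rceil$. Let $(p,q,x,y)$ be optimal in (3) for

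$$(\beta',\theta',\lambda')=\big((1-\gamma)\beta,\ \theta+\gamma,\ \lambda/(1+\gamma)\big).$$

Choose disjoint sets $P$ and $Q$ of $\lfloor pK\rfloor$ and $\lfloor qK\rfloor$ districts, and let $Z$ contain the rest. Give their codes initial lengths $\lceil x\log n\rceil$, $\lceil y\log n\rceil$ and $0$, respectively. Assign the blocks in three steps.

1. All blocks in $P\times P$, $P\times Q$ and $Q\times P$ are tables.
2. Each district in $P$ owns $\lfloor\lambda'xK\rfloor$ of the $2|Z|$ blocks joining it to $Z$. Each district in $Q$ owns $\lfloor\lambda'yK\rfloor$ of its blocks with $Z$. There are enough, because (3) gives $2|Z|\ge\lambda'xK$ whenever $p+q>0$.
3. Give unused blocks to their row districts until $\lfloor\lambda'\beta'K^2\rfloor$ blocks are owned in total or none remain. A district that receives $j$ blocks here lengthens its codes by $\lceil jm'/(nK)\rceil$ bits. All remaining blocks are blank.

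We check Lemma 2 for $m'$ samples. If $\lambda=0$, no block is owned. If $\lambda>0$, then $\lambda'm'/n\sim\log n$, which gives condition 1. Condition 2 holds because $x\ge y$ and $n^{x+y}=n^{\theta+\gamma}\ge m'n^{\gamma/2}$ for large $n$.

The initial codes have total length $(px+qy+o(1))\,n\log n$. Step 3 is empty if $\lambda=0$. Otherwise it assigns at most $(\lambda'(\beta'-px-qy)+o(1))K^2$ blocks, and so adds at most $(\beta'-px-qy+o(1))\,n\log n$ bits. Thus $b(R)\le(\beta'+o(1))\,n\log n\le b$.

The nonblank fraction $\omega$ tends to $\min\{1,\lambda'\beta'+\Gamma(\beta',\theta',\lambda')\}$. Lemmas 2 and 1(b) give $\mathcal E\ge\omega/2-o(1)$. Let $\gamma\to0$ and use the continuity of $\Gamma$. $\square$

## V. Critical Data Amount for Generalization

Let $m_c^*$ and $m_c$ be the least sample sizes at which $\mathcal E^*$ and $\mathcal E$ are at most $\varepsilon$. The exponential approximation of [1] suggests a value near $b\ln(1/\varepsilon)$. The worst case instead has four phases.

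**(Corollary 1)** Fix $0<\beta<1/4$ and $0<\varepsilon<1/2$, and let $b=\beta n\log n$. Then $m_c^*\sim b/2\varepsilon$, and $m_c$ is given by Table II.

**Table II.** Data needed without inductive bias.

| Target error | Critical sample size |
|---|---|
| $\varepsilon>2\beta$ | $m_c\sim m_c^*$ |
| $\beta-\beta^2/2<\varepsilon<2\beta$ | $1<\liminf m_c/m_c^*\le\limsup m_c/m_c^*<\infty$ |
| $\beta^2/2<\varepsilon<\beta-\beta^2/2$ | $m_c=n^{\theta+o(1)}$, where $\theta\in(1,2)$ solves $\Gamma(\beta,\theta,0)=2\varepsilon$ |
| $\varepsilon<\beta^2/2$ | $m_c\sim n^2\ln(\beta^2/2\varepsilon)$ |

*Proof:* We invert Theorems 1 and 2, using monotonicity in $m$. At $m\sim b/2\varepsilon$ we have $\theta\to1$ and $\lambda\to2\varepsilon/\beta$. Near this point, $\Gamma$ vanishes if $\varepsilon>2\beta$ and is bounded away from zero if $\varepsilon<2\beta$. This gives the first row and the lower bound in the second.

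By Appendix A, $\Gamma(\beta,\theta,0)$ decreases continuously and strictly from $2\beta-\beta^2$ at $\theta=1$ to $\beta^2$ at $\theta=2$. This gives the third row, and continuity at $\lambda=0$ completes the second. For the fourth, solve $\frac12\beta^2e^{-m/n^2}=\varepsilon$. $\square$

For example, take $\beta=0.2$ and a target accuracy of 99%. The informed learner needs about $10\,n\log n$ samples. The uninformed learner must see half of all $n^2$ pairs.

**Discussions:** The method extends to relations $R:V^k\to\{0,1\}$, with uniformly sampled $k$-tuples and the same definitions of $b$ and $\mathcal E$. Let

$$\Phi_k(\beta,\theta)=\sup\mathbb P(X_1+\dots+X_k\ge\theta),$$

where the supremum is over i.i.d. variables in $[0,1]$ with mean at most $\beta$.

**(Theorem 3)** Fix $k\ge2$, $\beta\in(0,1]$ and $\theta\in[1,k)$. If $b\sim\beta n\log n$ and $n\log n\ll m=n^{\theta+o(1)}$, then for $k$-ary relations $\mathcal E(b,m)\to\frac12\Phi_k(\beta,\theta)$.

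*Proof:* In Lemma 3, let a $(k-1)$-tuple separate $u$ and $u'$ if inserting them at some common position gives different values. Draw $t$ random tuples and fix all their entries. The index bound becomes $n^{(k-1)t}$ and the approximation error becomes $k/\sqrt n$. In particular, (2) still holds.

Fix a small $\eta>0$ and write $\Phi^+=\Phi_k(\beta+\eta^2,\theta-\eta^2)$. Use the code from Theorem 2 with $U=V$, calling a cell common if its rates sum to less than $\theta-\eta^2$. The first three parts cost $o(m)$ bits, and the last costs at most $m\Phi^+$ on average. So $\limsup2\mathcal E\le\Phi^+$.

Conversely, let $X$ be finitely supported in $[0,1]$ with mean below $\beta$. For each value $x$, take $(\mathbb P(X=x)+o(1))n$ elements and split them evenly into $\lceil n^x\rceil$ possibly empty clusters. Put an independent fair bit on each cell. Then $b(R)\le(\mathbb EX+o(1))\,n\log n\le b$. A cell with $\sum x_i>\theta$ has probability at most $2^kn^{-\sum x_i}=o(1/m)$, so it is unseen with probability $1-o(1)$. Hence $\liminf2\mathcal E\ge\mathbb P(\sum X_i>\theta)$.

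Now take any $X$ with mean at most $\beta+\eta^2$. Replace it by $X+\eta(1-X)$, round up to a finite grid in $[0,1]$ of mesh at most $\eta$, and reset it to zero with probability $4\eta/\beta$. The new mean is at most $(1-4\eta/\beta)(\beta+3\eta)<\beta$. If $\eta<k-\theta$ and no reset occurs, a sum that was at least $\theta-\eta^2$ now exceeds $\theta$. Therefore $\Phi_k(\beta,\theta)$ and all limit points of $2\mathcal E$ lie in $[\Phi^+-4k\eta/\beta,\ \Phi^+]$. Let $\eta\to0$. $\square$

Łuczak, Mieczkowska and Šileikis [9] conjectured that, for $\beta\le1/k$,

$$\Phi_k(\beta,1)=\max\{1-(1-\beta)^k,\ (k\beta)^k\}.$$

They showed that this is equivalent to the asymptotic fractional Erdős matching conjecture, and Chi, Sun and Wang [10] recently proved it. By their result, the error for $n\log n\ll m=n^{1+o(1)}$ tends to half this value in every arity. Nothing else in this paper depends on [10].

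## VI. Conclusion

We have determined what description length guarantees once the number of samples per element diverges. A perfect inductive bias gives the curve $\frac12\min\{1,b/m\}$. Removing it leaves the worst-case curve asymptotically unchanged up to $\frac14n\log n$ samples. Beyond that point, it can raise the required data from order $n\log n$ to order $n^2$.

Our results concern the worst relation of a given description length, and particular relations can be much easier. We have not determined the curves when both $b$ and $m$ are $O(n)$, which is where equivalence relations with a few classes have their transitions. Our optimal learner comes from the minimax theorem, and it remains open how closely an efficient algorithm or a trained network can follow Eq. (5).

## Appendix A: Properties of the Inductive Term

**Positivity.** A positive objective in (3) needs $p>0$. Since $x\ge\theta/2$, with equality allowed, this is possible exactly when $\beta>0$ and $\lambda\theta<4$.

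**Continuity.** We may replace $\lambda$ by $\min(\lambda,4)$. Move the parameters by at most $\eta$, to $(\beta',\theta',\lambda')$. In a feasible point, replace $x$ by $x'=\max(x,\theta'/2)$ and $y$ by $\theta'-x'$. The last two constraints are then violated by at most $O(\eta)$. Since $x'\ge1/2$, lowering $p$ by $O(\eta)$ repairs both. If $p$ is too small for this, the objective was already $O(\eta)$. So $\Gamma$ is Lipschitz.

**Closed Form at $\lambda=0$.** If $\beta\ge\theta/2$, then $\Gamma=1$. For $0<\beta<\theta/2$, put $\kappa=(\theta-1)(3-\theta)$. Then

$$\Gamma(\beta,\theta,0)=\max\Big\{\frac{4\beta^2}{\theta^2},\ \Gamma_1\Big\},\qquad
\Gamma_1=\begin{cases}\beta^2/\kappa&\text{if }\beta\le\kappa,\\[2pt] 1-\big(\frac{1-\beta}{2-\theta}\big)^2&\text{if }\beta>\kappa.\end{cases}$$

Indeed, the cost $px+q(\theta-x)$ is linear in $x$, so we may take $x=\theta/2$ or $x=1$. The first choice gives $4\beta^2/\theta^2$. For the second, $y=\theta-1$. If $y=0$, the optimum is $p=\beta$ and $q=1-\beta$. If $y=1$, the two choices coincide. Otherwise, optimizing over $q$ leaves

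$$\min\Big\{2p-p^2,\ \frac{2\beta p-(2-y)p^2}{y}\Big\}.$$

The second expression peaks at $p=\beta/(2-y)$, and is the smaller one for $p\ge(\beta-y)/(1-y)$. Taking the larger of these two values of $p$ gives $\Gamma_1$.

In particular, $\Gamma_1\le\beta^2/\kappa$ when $\theta>1$. Since $\kappa\ge\theta^2/4$ on $[6/5,2]$, we have $\Gamma=\min\{1,4\beta^2/\theta^2\}$ there. These values at $\lambda=0$ are the known sharp tail bounds for two i.i.d. variables, due to Hoeffding and Shrikhande [7] for $\theta=1$ and to Meester [8] in general. Lemma 4 extends those bounds to $\lambda>0$.

## Appendix B: Proof of Lemma 4

**Choice of $F$.** Let $r:[0,1)\to[0,1]$ be the nonincreasing, right-continuous quantile function of $X$, and let $a=\mathbb P(X\ge\theta/2)$. For $s<a$, define

$$f(s)=\mathbb P(X\ge\theta-r(s)),\qquad g(s)=1-\lambda r(s)/2,\qquad\phi=\min(f,g).$$

The function $f$ is nonincreasing and at least $a$, while $g$ is nondecreasing. So $\{f>g\}$ is an initial interval $[0,c)$, and it is a union of level sets of $r$. Let $F$ be the set of values of $r$ on $[c,1)$.

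A pair $s<t$ fails the event in (4) exactly when $s<c$, or when $c\le s<a$ and $t<f(s)$. The left side of (4) is therefore at most

$$\lambda\beta-\lambda\int_0^cr(s)\,ds+2\int_0^c(1-s)\,ds+2\int_c^a(f(s)-s)\,ds=\lambda\beta+2\int_0^a(\phi(s)-s)\,ds .$$

The last term is at most the area $J$ of the set $S$ formed by $\{(s,t):s<a,\ s<t<\phi(s)\}$ and its mirror image. It remains to show $J\le\Gamma$, and we may assume $J>0$.

**Reduction to a Fractional Cover.** Let $G=\max\phi$. Let $x\ge\theta/2$ be the value of $r$ at a maximizer, and put $y=\theta-x$. Then:

- $G\le1-\lambda x/2\le1-\lambda\theta/4$;
- $r\ge y$ on $[0,G)$;
- $S\subseteq[0,G)^2$, and $r(s)+r(t)\ge\theta$ on $S$.

If $G\theta/2\le\beta$, the point $(G,0,\theta/2,\theta/2)$ is feasible in (3), so $J\le G^2\le\Gamma$.

Otherwise $Gy\le\beta<G\theta/2$, so $y<x$. On $[0,G)$, define

$$w=\frac{\min(r,x)-y}{x-y}\in[0,1],\qquad\nu=\int_0^Gw .$$

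Then $w(s)+w(t)\ge1$ on $S$. The bound on the mean gives

$$Gy+\nu(x-y)\le\beta,\tag{6}$$

which forces $\nu<G/2$.

**Rounding.** We use the half-integral rounding of fractional vertex covers [11]. For $\tau\in(0,\frac12)$, let $w_\tau$ equal $0$ where $w<\tau$, equal $1$ where $w>1-\tau$, and equal $\frac12$ elsewhere. We still have $w_\tau(s)+w_\tau(t)\ge1$ on $S$. The average of $w_\tau$ over uniform $\tau$ is $w$, so some $\tau$ has $\int w_\tau\le\nu$.

Suppose this $w_\tau$ equals $1$ on a set of measure $z\le\nu$. Then it equals $\frac12$ on a set of measure at most $2(\nu-z)$. Every pair in $S$ has one coordinate in the first set or both in the second. By convexity in $z$,

$$J\le2zG-z^2+4(\nu-z)^2\le\max\{4\nu^2,\ 2\nu G-\nu^2\}.$$

These two numbers are the objective values at $(2\nu,0,\theta/2,\theta/2)$ and $(\nu,G-\nu,x,y)$. The second point is feasible by (6). The first is feasible because $2\nu<G$ and $\nu\theta=2\nu y+\nu(x-y)\le\beta$. Hence $J\le\Gamma$. $\square$
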